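# The Weakest C¹-Stable Constraint Qualification for Strong Stationarity in Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Fukushima asked when the tangent cone of a mathematical program with equilibrium constraints has the same dual as that of its relaxed nonlinear program, so that B-stationarity reduces to one Karush-Kuhn-Tucker system. We determine exactly when this reduction is stable, that is, valid at all nearby feasible points of all $C^1$-close constraint systems. Let $\kappa$ be the number of variables minus the numbers of equations and of complementarity pairs. If $\kappa\ge0$ and some pair is biactive, the answer is a sign condition on those linear dependences among the active gradients whose weight is at most $\kappa$. When the active gradients do not span the space, the condition allows a rank deficiency of at most one. When they span it, every deficiency occurs, and the link of the tangent cone can be the real moment-angle manifold of any simple polytope. We also answer the unperturbed question under Abadie conditions, for gradients in general position and a tangent cone that is not a subspace: the duals agree if and only if all pieces of the cone have the same labelled face lattice. In general, both properties are coNP-complete to recognize.

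**Keywords.** Mathematical programs with equilibrium constraints, strong stationarity, constraint qualifications, stability, simple polytopes.

**AMS Subject Classification.** 90C30, 90C31, 90C33, 52B11

## 1 Introduction

This paper concerns the mathematical program with equilibrium constraints (MPEC)

$$\begin{array}{ll}\text{minimize}&\theta(z)\\ \text{subject to}& g(z)\le0,\quad h(z)=0,\quad 0\le G(z)\perp H(z)\ge0.\end{array}\tag{1}$$

All functions are continuously differentiable on $\Re^N$. The maps $g$ and $h$ have $m$ and $\ell$ components, and $G$ and $H$ have $M$ components each. Let $\mathcal F$ be the feasible region, fix $z^*\in\mathcal F$, and put

$$\begin{aligned}\alpha&\equiv\{i:G_i(z^*)=0<H_i(z^*)\},&\beta&\equiv\{i:G_i(z^*)=0=H_i(z^*)\},\\ \gamma&\equiv\{i:G_i(z^*)>0=H_i(z^*)\},&\mathcal I&\equiv\{k:g_k(z^*)=0\}.\end{aligned}$$

The point $z^*$ is *B-stationary* if $\nabla\theta(z^*)$ lies in the dual of the Bouligand tangent cone $\mathcal T(z^*;\mathcal F)$. This cone may consist of $2^{|\beta|}$ pieces. The point is *strongly stationary* if $\nabla\theta(z^*)$ can be written as

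$$\sum_{i\in\alpha\cup\beta}\lambda_i\nabla G_i(z^*)+\sum_{i\in\gamma\cup\beta}\mu_i\nabla H_i(z^*)-\sum_{k\in\mathcal I}\eta_k\nabla g_k(z^*)+\sum_{k=1}^{\ell}\delta_k\nabla h_k(z^*)\tag{2}$$

with $(\eta,\lambda_\beta,\mu_\beta)\ge0$. One linear program tests the latter property, so it matters when the two notions agree.

They agree if the active gradients are linearly independent (MPEC-LICQ) [13, 19]. Pang and Fukushima [15] replaced this assumption by an Abadie hypothesis (A1) together with either a partial independence condition (A2) or a sign condition (A3). They asked for a condition that is both necessary and sufficient. Flegel and Kanzow [7] studied the matter as the Guignard constraint qualification for (1). Further sufficient conditions appear in [1, 21], and a structured class of control problems is treated in [9].

In nonlinear programming, the standard replacement for linear independence is the Mangasarian-Fromovitz constraint qualification (MFCQ). It survives small changes of the point and of the data, and Robinson [17] showed that it characterizes the stability of a constraint system. Its usual analogue for (1) is MPEC-MFCQ, the MFCQ for the program in which all vanishing $G_i$ and $H_i$ are held at zero. This analogue does not yield strong stationarity [19, Example 3]; an early attempt to show that it does is discussed in [15]. Recent algorithmic work therefore regards MPEC-LICQ as essential for the purpose [14, 16].

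We find the weakest condition that yields strong stationarity and survives small $C^1$ perturbations. Call a nonzero vector $y=(\lambda,\mu,\eta,\delta)$ a *dependence* if it makes (2) vanish; no signs are imposed. Define the *weight* of $y$ and the number of degrees of freedom by

$$\omega(y)\equiv|\{k\in\mathcal I:\eta_k\ne0\}|+|\{i\in\beta:\lambda_i\mu_i>0\}|,\qquad\kappa\equiv N-\ell-M.$$

The condition is the following.

**(S)** Every dependence $y$ with $\omega(y)\le\kappa$ satisfies

- **(S1)** $\lambda_i\mu_i>0$ for all $i\in\beta$;
- **(S2)** $(\eta,\lambda_\beta,\mu_\beta)$ has both a positive and a negative entry.

Suppose that $\beta\ne\emptyset$ and $\kappa\ge0$. Theorem 1 states that (S) holds if and only if B-stationarity and strong stationarity agree for every objective, at every nearby feasible point of every $C^1$-close constraint system. No Abadie or constant rank hypothesis is needed. Proposition 1 gives a less explicit criterion without the restrictions on $\beta$ and $\kappa$.

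The same analysis addresses the question of [15] as originally posed. Assume (A1), let the gradients be in general position, and let the tangent cone not be a subspace. Theorem 2 shows that the two notions then agree at $z^*$ for all objectives exactly when all pieces of the tangent cone are combinatorially identical.

We use several known ideas. Testing stability with a direction paired with a multiplier is the method of Gfrerer [8] for metric subregularity; see also [6]. The determinant argument in Lemma 3 is familiar from the theory of P-matrices [4]. The polytopes that arise are the wedges of Klee and Walkup [12] and the doubles of Ustinovsky [20]; see [10] for the dual construction. Theorem 2 is related to the classification of simple 0/1-polytopes in [11]. To our knowledge, condition (S) and the two characterizations are new.

## 2 Pieces, Subsystems and Perturbations

We list the functions active at $z^*$ as $f_1,\dots,f_p$ and let $A$ be the matrix with rows $a_j^T\equiv\nabla f_j(z^*)^T$. The rows are of three kinds:

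- *equation rows*, from $h$, $G_\alpha$ and $H_\gamma$;
- *side rows*, from $-g_k$ for $k\in\mathcal I$;
- *pairs*, each consisting of the rows of $G_i$ and $H_i$ for one $i\in\beta$.

Rows of the last two kinds are *inequality rows*. The number of equation rows plus the number of pairs is $\ell+M$. The dependences are the nonzero solutions of $A^Ty=0$, and the *corank* is $p-\operatorname{rank}A$. Gradients without an argument are taken at $z^*$. For a direction $d$ we write

$$u_i\equiv\nabla G_i^Td,\qquad v_i\equiv\nabla H_i^Td.$$

Define

$$\begin{aligned}\mathcal K&\equiv\{d:\ a_j^Td=0\text{ on equation rows},\ a_j^Td\ge0\text{ on inequality rows}\},\\ \mathcal L&\equiv\{d\in\mathcal K:\ u_iv_i=0\ \text{ for all } i\in\beta\}.\end{aligned}$$

Each partition $(\beta_1,\beta_2)$ of $\beta$ gives a *piece* $\{d\in\mathcal K:u_{\beta_1}=0,\ v_{\beta_2}=0\}$. The pieces are faces of $\mathcal K$, and their union is $\mathcal L$.

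The cone $\mathcal K$ linearizes the *relaxed program*, in which $G_\alpha$ and $H_\gamma$ are held at zero and orthogonality is dropped. A piece linearizes the *restricted program* that also holds $G_{\beta_1}$ and $H_{\beta_2}$ at zero. Hypothesis (A1) of [15] says that all these programs satisfy the Abadie condition at $z^*$: their tangent cones equal their linearizations. It implies $\mathcal T(z^*;\mathcal F)=\mathcal L$.

We call the constraints *exact* at $z^*$ if

$$\mathcal T(z^*;\mathcal F)^*=\mathcal K^*.\tag{3}$$

By Farkas' lemma, (3) says that B-stationarity and strong stationarity agree at $z^*$ for all objectives. Under (A1) it is the equality studied in [15]. If it fails, then $z^*$ minimizes some $C^1$ objective over $\mathcal F$ without being strongly stationary [18, Theorem 6.11].

We always have $\mathcal T(z^*;\mathcal F)\subseteq\mathcal L\subseteq\mathcal K$, and $\operatorname{conv}\mathcal L$ is polyhedral. Hence (3) implies

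$$\operatorname{conv}\mathcal L=\mathcal K,\tag{4}$$

and the converse holds under (A1).

**Definition.** The constraints are *stably exact* at $z^*$ if there are an open ball $U$ about $z^*$ and an $\varepsilon>0$ with the following property. Every $C^1$ system $(\tilde g,\tilde h,\tilde G,\tilde H)$ whose values and gradients on $U$ are within $\varepsilon$ of those of $(g,h,G,H)$ is exact at each of its feasible points in $U$.

To describe nearby points, we call any matrix whose rows are labelled as equation rows, side rows and pairs a *linear system*. Its cones $\mathcal K$ and $\mathcal L$ are defined as above. A *subsystem* is obtained by any number of the following operations, possibly none:

- delete a side row;
- delete one row of a pair and relabel the other as an equation row.

We study three questions.

(I) Which condition on $A$ is equivalent to stable exactness?

(II) What structure does exactness impose on the pieces?

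(III) How hard is it to recognize these properties?

Two examples show that the conditions of [15] are neither sufficient nor necessary for stable exactness.

**Example 1.** In this parametric variant of [19, Example 3], let $N=4$, $G(z)\equiv z_1$, $H(z)\equiv z_2$, and

$$g_1(z)\equiv z_4(z_1-z_2)-z_3,\qquad g_2(z)\equiv z_4(z_2-z_1)-z_3.$$

MPEC-MFCQ holds at the origin, and no dependence there involves $G$ or $H$. Thus (A1) and (A2) hold, and the constraints are exact at the origin. At $(0,0,0,t)$ with $t>0$, every $d\in\mathcal L$ satisfies $d_3\ge t(d_1+d_2)$. The vector $(1,1,0,0)\in\mathcal K$ does not, so exactness fails at all these points.

**Example 2.** Let $b_1,\dots,b_5\in\Re^2$ be the vertices of a regular pentagon centered at the origin. Consider, at the origin of $\Re^{10}$,

$$\sum_{i=1}^5(x_i+x_i')\,b_i=0,\qquad 0\le x\perp x'\ge0.$$

The corank is two, and the dependences are given by $\lambda_i=\mu_i=-b_i^T\delta$. The vector of ones lies in $\mathcal K$, so all inequalities are nonsingular in the sense of [15]. Condition (A3) would then require $(b_1^T\delta)(b_2^T\delta)\ge0$ for all $\delta$, and it fails. Nevertheless (S) holds, because $\kappa=3$ and every dependence has weight at least four.

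## 3 Main Results

We first identify what can destroy exactness. An *obstruction* of a linear system consists of a nonzero $d\in\mathcal K$ and a dependence $y$ satisfying one of the following:

**(O1)** $y_j\ge0$ on all inequality rows;

**(O2)** for some pair $i$, we have $\lambda_i\mu_i\le0$, and $y_j\,a_j^Td=0$ for every row $j$ outside that pair.

Since $y^TAd=0$, in case (O1) every product $y_j\,a_j^Td$ vanishes, and in case (O2) we have $\lambda_iu_i+\mu_iv_i=0$. An obstruction of type (O2) is *strict* if $\lambda_i\mu_i<0$, $u_i>0$ and $v_i>0$.

We shall use a simple fact about the plane. If $uv\ge0$, $\lambda\mu\le0$ and $\lambda u+\mu v=0$, then there are $t\in[0,1]$ and $s\in\Re$ such that

$$(u,v)=\rho\,(t,1-t),\qquad(\lambda,\mu)=s\,(1-t,-t),\qquad\rho\equiv u+v.\tag{5}$$

Indeed, choose $t$ from $(u,v)$ if this vector is nonzero, and from $(\lambda,\mu)$ otherwise.

**Lemma 1** *A linear system satisfies (4) if and only if it has no strict obstruction.*

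**Proof.** Let $(d,y)$ be strict for the pair $i$, and suppose that $d$ is a sum of vectors $d^\nu\in\mathcal L$. A row outside the pair with $y_j\neq0$ vanishes at $d$, and therefore at each $d^\nu$. Hence $\lambda_iu_i^\nu+\mu_iv_i^\nu=0$. Since $u_i^\nu v_i^\nu=0$ and $\lambda_i\mu_i\ne0$, we get $u_i^\nu=v_i^\nu=0$ for every $\nu$. This contradicts $u_i>0$, so (4) fails.

Conversely, $\mathcal K$ is generated by $\ker A\subseteq\mathcal L$ and the extreme rays of $\mathcal K\cap(\ker A)^\perp$. If (4) fails, some extreme direction $d$ has $u_i,v_i>0$ for a pair $i$. The rows vanishing at $d$ have null space $\ker A+\Re d$. The vector $v_i\nabla G_i-u_i\nabla H_i$ is orthogonal to this space, so it is a combination of those rows. The resulting dependence forms a strict obstruction with $d$. Q.E.D.

**Lemma 2**

*(a) The absence of obstructions is an open condition on $A$.*

*(b) If the linear system at a feasible point has no obstruction, then (A1) holds and the constraints are exact at that point.*

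*(c) If $A$ has an obstruction of type (O2), then there are matrices arbitrarily close to $A$ that have a strict obstruction.*

**Proof.** (a) Normalize $d$ and $y$. Conditions (O1) and (O2) are closed and there are finitely many pairs, so a limit of systems with obstructions has an obstruction.

(b) If a piece equals $\{0\}$, its restricted program trivially satisfies the Abadie condition. Suppose that the piece contains some $d\ne0$ and that the MFCQ fails for its program. Then there is a dependence $y$ that is nonnegative on the inequalities of that program. All products $y_j\,a_j^Td$ vanish, because they are nonnegative and sum to zero. As (O2) is excluded, $\lambda_i\mu_i>0$ for every pair. One row of each pair is an inequality of the restricted program, so $\lambda_i,\mu_i>0$. Thus (O1) holds, a contradiction.

The relaxed program likewise has $\mathcal K=\{0\}$ or satisfies the MFCQ, since (O1) is excluded. The MFCQ implies the Abadie condition, so (A1) holds. Lemma 1 now gives (3).

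(c) Let $(d,y)$ satisfy (O2) for the pair $i$, with $\|d\|=1$. Represent $(u_i,v_i)$ and $(\lambda_i,\mu_i)$ as in (5). Move $\rho$, $s$ and $t$ slightly so that $\rho>0$, $s\ne0$ and $0<t<1$. Let $w'$ and $y'$ be the vectors $Ad$ and $y$ with their entries in the pair $i$ changed accordingly. Then $y'^Tw'=0$. Put

$$A'\equiv A+(w'-Ad)\,d^T-\frac{y'y'^TA\,(I-dd^T)}{\|y'\|^2}.$$

Direct multiplication gives $A'd=w'$ and $y'^TA'=(y'^Tw')\,d^T=0$. So $(d,y')$ is a strict obstruction of $A'$. Finally, $A'\to A$ as $(w',y')\to(Ad,y)$. Q.E.D.

**Proposition 1** *The constraints are stably exact at $z^*$ if and only if no subsystem of $A$ has an obstruction.*

*If some subsystem has one, there are perturbations of arbitrarily small $C^1$ norm, supported in any prescribed ball about $z^*$, for which $z^*$ is feasible and exactness fails at $z^*$. For an obstruction of type (O2), affine perturbations with arbitrarily small coefficients have the same effect.*

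**Proof.** Take $U$ and $\varepsilon$ small. At a feasible point in $U$ of a perturbed system, the functions inactive at $z^*$ are still inactive. The linear system at that point is therefore close to a subsystem of $A$. There are finitely many subsystems, so sufficiency follows from Lemma 2(a) and (b).

Now let a subsystem have an obstruction $(d,y)$. Add small positive constants to the functions $f_j$ of the deleted rows. Then $z^*$ remains feasible, and its linear system becomes the given subsystem.

In case (O2), add to the retained functions the terms $(A'-A)(z-z^*)$ obtained by applying Lemma 2(c) to the subsystem. By Lemma 1, (4) fails, and hence so does (3).

In case (O1), put for each retained row

$$q_j(z)\equiv a_j^T(z-z^*)-y_j\|z-z^*\|^2.$$

Let $\chi$ be a smooth function of compact support that equals one near the origin. Replace $f_j$ by

$$f_j(z)+\chi\big((z-z^*)/\tau\big)\,\big(q_j(z)-f_j(z)\big).$$

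The function $q_j-f_j$ has zero value and gradient at $z^*$, so the added term tends to zero in $C^1$ norm as $\tau\downarrow0$. A feasible point $z$ sufficiently near $z^*$ now satisfies

$$0\le\sum_jy_jq_j(z)=-\|y\|^2\,\|z-z^*\|^2.$$

Thus the tangent cone at $z^*$ is $\{0\}$, while $\mathcal K$ contains $d\ne0$. Again (3) fails.

To localize either construction, multiply the constant and linear terms by a fixed cutoff function for the prescribed ball. Q.E.D.

### The weakest stable constraint qualification

Proposition 1 involves all subsystems and all their directions. We now eliminate both. For $i\in\beta$ and $t\in[0,1]$, let

$$c_i(t)\equiv(1-t)\nabla G_i-t\,\nabla H_i.$$

A *mixed family* is a list of vectors consisting of all equation rows, some side rows, and, for each $i\in\beta$, either both rows of the pair or one vector $c_i(t_i)$. In the latter case the pair is *merged*. At least one pair must be merged.

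**Lemma 3** *Let $\beta\ne\emptyset$ and $\kappa\ge0$. The following statements are equivalent:*

*(i) every dependence of weight at most $\kappa$ satisfies (S1);*

*(ii) every mixed family with at most $N$ members is linearly independent;*

*(iii) statement (ii) holds for the families in which at most one $t_i$ lies in $(0,1)$.*

*When they hold, any mixed family orthogonal to a nonzero vector is linearly independent and has fewer than $N$ members.*

**Proof.** (i) $\Leftrightarrow$ (ii). A nontrivial linear relation in a mixed family with at most $N$ members gives a dependence of weight at most $N-\ell-M$. It has $\lambda_i\mu_i\le0$ on every merged pair, so it violates (S1). Conversely, let $y$ violate (S1). Keep the side rows with $\eta_k\ne0$, and merge each pair with $\lambda_i\mu_i\le0$ by writing $(\lambda_i,\mu_i)=s_i(1-t_i,-t_i)$. This yields a dependent mixed family with $\ell+M+\omega(y)$ members.

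(ii) $\Leftrightarrow$ (iii). One direction is trivial. Assume (iii), and suppose that (ii) fails. Among the dependent mixed families with at most $N$ members, choose one with the fewest parameters in $(0,1)$. It has at least two such parameters, say $t_1$ and $t_2$.

If the family has fewer than $N$ members, replace $c_1(t_1)$ by both rows of its pair. The result is a dependent mixed family that contradicts the choice.

If it has $N$ members, regard its determinant as a function of $(t_1,t_2)\in[0,1]^2$. This function is affine in each variable, so it attains its minimum and maximum at corners. It vanishes at an interior point, and the boundary of the square is connected. Hence it also vanishes at a boundary point, which again contradicts the choice.

For the last assertion, recall that $\ell+M\le N$. A mixed family with at least $N$ members can therefore be reduced to one with exactly $N$ members, by deleting side rows and replacing unmerged pairs by $c_i(0)=\nabla G_i$. By (ii), it spans $\Re^N$. So a mixed family orthogonal to a nonzero vector has fewer than $N$ members, and it is independent by (ii). Q.E.D.

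We can now answer question (I).

**Theorem 1** *Let $z^*$ be feasible for (1), with $\beta\ne\emptyset$ and $\kappa\ge0$. The constraints are stably exact at $z^*$ if and only if (S) holds.*

**Proof.** *Sufficiency.* Assume (S), and suppose that a subsystem has an obstruction $(d,y)$. Extend $y$ by zeros to a dependence of $A$. The vector $d$ is orthogonal to the equation rows of $A$. For either type of obstruction,

$$\eta_k\nabla g_k^Td=0\quad(k\in\mathcal I),\qquad u_iv_i\ge0\quad\text{and}\quad\lambda_iu_i+\mu_iv_i=0\quad(i\in\beta).$$

In particular, $u_i=v_i=0$ whenever $\lambda_i\mu_i>0$.

Suppose first that $\lambda_i\mu_i\le0$ for some $i\in\beta$. Keep the side rows with $\eta_k\neq0$, and merge every pair with $\lambda_i\mu_i\le0$, using the parameter given by (5). The resulting mixed family is orthogonal to $d$, and $y$ shows that it is dependent. This contradicts Lemma 3.

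Suppose next that $\lambda_i\mu_i>0$ for all $i\in\beta$. Then the subsystem retains all pairs, and the obstruction has type (O1). Thus $y$ violates (S2), and so $\omega(y)>\kappa$. The equation rows, the side rows with $\eta_k\ne0$, and the rows of all pairs are $\ell+M+\omega(y)\ge N+1$ vectors orthogonal to $d$. Merging one pair leaves a mixed family with at least $N$ members that is orthogonal to $d$. This again contradicts Lemma 3.

Hence no subsystem has an obstruction, and Proposition 1 applies.

*Necessity.* Suppose that some dependence of weight at most $\kappa$ violates (S1). By Lemma 3, there are a dependent mixed family with at most $N$ members and a merged pair $i$ such that every other merged pair has parameter $0$ or $1$. The family does not span $\Re^N$, so it is orthogonal to some $d\ne0$. Since $(1-t_i)u_i=t_iv_i$, we can choose the sign of $d$ so that $u_i,v_i\ge0$.

Form the subsystem that keeps the side rows of the family, its unmerged pairs, and the pair $i$. For each other merged pair, it keeps as an equation row the one gradient that occurs in the family. The vector $d$ lies in the cone $\mathcal K$ of this subsystem, and all its rows outside the pair $i$ vanish at $d$. A nontrivial linear relation in the family therefore gives an obstruction of type (O2).

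Finally, suppose that a dependence $y$ of weight at most $\kappa$ satisfies (S1) but violates (S2). After a change of sign, $y$ is nonnegative on the inequality rows. Delete the side rows with $\eta_k=0$. The remaining $\ell+M+\omega(y)\le N$ rows are dependent, so they all vanish at some $d\ne0$. This is an obstruction of type (O1).

In both cases Proposition 1 shows that stable exactness fails. Q.E.D.

Under MPEC-MFCQ, every dependence satisfies (S2). The proof then shows that (S) is already necessary for stability under small affine perturbations.

The criterion is especially simple when the active gradients do not span the space. In that case its necessity can be seen without changing the first-order data at $z^*$.

**Corollary 1** *Let $\beta\ne\emptyset$, $\kappa\ge0$ and $\operatorname{rank}A<N$. The following statements are equivalent:*

*(i) the constraints are stably exact at $z^*$;*

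*(ii) either MPEC-LICQ holds, or the dependence is unique up to scaling and satisfies (S1) and (S2);*

*(iii) every $C^1$ system with the same values and gradients at $z^*$ is exact at all its feasible points in some neighborhood of $z^*$.*

**Proof.** (i) $\Leftrightarrow$ (ii). Statement (ii) implies (S). Conversely, assume (S). Take all rows of $A$ and merge one pair. This family is orthogonal to $\ker A\ne\{0\}$, so Lemma 3 gives $p-1<N$. Every dependence therefore has weight at most $|\mathcal I|+|\beta|=p-\ell-M\le\kappa$, and so satisfies (S1) and (S2). For a fixed $i\in\beta$, the linear functional $y\mapsto\lambda_i$ is then injective on $\ker A^T$. Hence the corank is at most one.

(i) $\Leftrightarrow$ (iii). Condition (S) depends only on values and gradients at $z^*$, so (i) implies (iii). Suppose that (i) fails. Replace the constraint functions by their linearizations at $z^*$, and take a unit vector $e\in\ker A$. For large $\nu$, the point $z^\nu\equiv z^*+2^{-\nu}e$ is feasible and has linear system $A$. By Proposition 1, exactness at $z^\nu$ is destroyed by a perturbation of $C^1$ norm at most $4^{-\nu}$ supported within distance $2^{-\nu-2}$ of $z^\nu$. These supports are disjoint. The sum of the perturbations is $C^1$ and has zero value and gradient at $z^*$, so (iii) fails. Q.E.D.

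Larger coranks can occur only in isolation.

**Corollary 2** *Let $\beta\ne\emptyset$ and $\kappa\ge0$, and assume (S). Every feasible $z\ne z^*$ sufficiently near $z^*$ has corank at most one. It satisfies MPEC-LICQ unless all pairs in $\beta$ are still biactive at $z$.*

**Proof.** Consider feasible points $z^\nu\to z^*$, different from $z^*$, that all have the same active functions. The corresponding rows of $A$ are orthogonal to any limit point of $(z^\nu-z^*)/\|z^\nu-z^*\|$. If a row of some pair is missing, these rows form a mixed family up to signs, and Lemma 3 shows that they are independent. Otherwise the same is true after one row of a pair is deleted. Independence persists at $z^\nu$ for large $\nu$. There are finitely many active sets, so the claim follows. Q.E.D.

### The structure of the pieces

We turn to question (II). The *support* of $d\in\mathcal K$ is the set of inequality rows that are positive at $d$. The supports, ordered by inclusion, form the face lattice of $\mathcal K$. The *pattern* of a set of inequality rows records which side rows it contains and which pairs it meets. The patterns of the supports occurring in a piece form the *labelled face lattice* of that piece.

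**Lemma 4** *Suppose that $A$ has no obstruction of type (O2). If a set of inequality rows is a support, then so is every set with the same pattern.*

**Proof.** Fix $d\in\mathcal K$ and a pair $i$ with $u_i+v_i>0$. Among the rows outside this pair, let $Z$ consist of those vanishing at $d$, and let $P$ consist of the others. For $t\in[0,1]$, let $\mathcal K_t\subseteq\mathcal K$ be the solution set of

$$a_j^Tx=0\ \ (j\in Z),\quad c_i(t)^Tx=0,\quad a_j^Tx\ge0\ \ (j\in P),\quad(\nabla G_i+\nabla H_i)^Tx\ge0.\tag{6}$$

The set $\Theta\equiv\{t\in[0,1]:\mathcal K_t\ne\{0\}\}$ is closed and contains $u_i/(u_i+v_i)$.

We claim that (6) satisfies the MFCQ at the origin for each $t\in\Theta$. If not, a nontrivial combination of its gradients vanishes, with coefficients $y_j\ge0$ on $P$, a coefficient $s$ on $c_i(t)$, and a coefficient $\sigma\ge0$ on the last inequality. This gives a dependence $y$ of $A$ with

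$$(\lambda_i,\mu_i)=s\,(1-t,-t)+\sigma\,(1,1).$$

For a nonzero $x\in\mathcal K_t$, all products $y_j\,a_j^Tx$ outside the pair vanish. Since (O2) is excluded, $\lambda_i\mu_i>0$. As $t\lambda_i+(1-t)\mu_i=\sigma\ge0$, both numbers are positive. But then $y^TAd>0$, which is impossible. This proves the claim.

So for $t\in\Theta$ the equations in (6) are independent, and some solution satisfies all its inequalities strictly. This remains true for nearby $t$. Hence $\Theta$ is also open in $[0,1]$, and $\Theta=[0,1]$. The strict solutions for $t=0,\frac12,1$ realize the three nonempty subsets of the pair and leave the rest of the support unchanged. Treating the pairs one at a time proves the lemma. Q.E.D.

Call $\mathcal K$ *simple* if, for every $d\in\mathcal K\setminus\ker A$, the rows vanishing at $d$ are linearly independent. This holds when the gradients are in *general position*, meaning that any $r$ of them are independent, where $r=\operatorname{rank}A$. It therefore holds for almost all matrices of each given rank.

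**Theorem 2** *Assume (A1). Suppose that $\mathcal K$ is simple and that $\mathcal T(z^*;\mathcal F)$ is not a subspace. The following statements are equivalent:*

*(i) the dual cones in (3) are equal;*

*(ii) whether a set of inequality rows is a support depends only on its pattern;*

*(iii) all pieces have the same labelled face lattice.*

**Proof.** Under (A1), statement (i) is equivalent to (4), and $\mathcal L\ne\ker A$ by hypothesis. Restricting $A$ to $(\ker A)^\perp$ changes neither the dependences nor the supports. So we may assume that $\mathcal K$ is pointed and $\mathcal L\neq\{0\}$.

(i) $\Rightarrow$ (ii). Suppose that $(d,y)$ is an obstruction of type (O2) for the pair $i$. The rows vanishing at $d$ are independent, so some product $y_j\,a_j^Td$ is nonzero. It must be $\lambda_iu_i$ or $\mu_iv_i$. These two sum to zero, so both are nonzero and the obstruction is strict. Lemma 1 excludes this, and Lemma 4 gives (ii).

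(ii) $\Rightarrow$ (iii). This is immediate.

(iii) $\Rightarrow$ (i). As a nonzero union of faces, $\mathcal L$ contains an extreme ray of $\mathcal K$. The graph of a polytope is connected, so it suffices to show that every extreme ray adjacent to one in $\mathcal L$ also lies in $\mathcal L$.

Let $d\in\mathcal L$ be an extreme direction with support $J$. By simplicity, a two-dimensional face containing $d$ has support $J\cup\{j\}$ for a single row $j$. If this set contains no complete pair, the whole face lies in $\mathcal L$. Otherwise the partner $j'$ of $j$ belongs to $J$. The set $J'\equiv(J\setminus\{j'\})\cup\{j\}$ contains no complete pair and has the same pattern as $J$. Choose a piece that does not set any row of $J'$ to zero by definition. By (iii), this piece contains a vector $d'$ with that pattern, and the support of $d'$ must be $J'$. The vector $d'$ lies on the relative boundary of the two-dimensional face and is not a multiple of $d$. So it spans the other extreme ray of the face, which therefore lies in $\mathcal L$. Q.E.D.

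Statement (ii) says that a cross-section of $\mathcal K$ is obtained combinatorially from a cross-section of any one piece by taking one wedge [12] for each pair. The wedge is a prism if the pair never vanishes on that cross-section.

The next result shows how large the class of stably exact systems is. Let $Q$ be a simple polytope with $n$ facets, presented as

$$Q=\Big\{\xi\in\Re^n_+:\ B\xi=0,\ \sum_i\xi_i=1\Big\},\tag{7}$$

with facets $\xi_i=0$. Its *real moment-angle manifold* is $\mathcal R_Q\equiv\{\xi:(\xi_1^2,\dots,\xi_n^2)\in Q\}$. This closed manifold is glued from $2^n$ copies of $Q$, and its homeomorphism type depends only on the combinatorial type of $Q$ [2]. The *link* of the tangent cone is its intersection with the unit sphere of $(\ker A)^\perp$.

**Theorem 3**

*(a) Let $n\ge1$, $m\ge0$ and $1\le q\le n+m$. Let $b_1,\dots,b_{n+m}\in\Re^q$ be vectors any $q$ of which are independent. Then the constraints*

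$$\sum_{i=1}^n(x_i+x_i')\,b_i+\sum_{k=1}^ms_k\,b_{n+k}=0,\qquad s\ge0,\qquad0\le x\perp x'\ge0\tag{8}$$

*are stably exact at the origin, where the corank is $q$.*

*(b) Let $\beta\ne\emptyset$ and $\kappa\ge0$. Any matrix satisfying (S) can be deformed continuously, through matrices of the same rank satisfying (S), into one whose dependences all have $\lambda_\beta=\mu_\beta$, as those of (8) do.*

*(c) Let $\beta\ne\emptyset$, $\kappa\ge0$ and $\mathcal I=\emptyset$. If the constraints are stably exact at $z^*$ and the tangent cone is not a subspace, then its link is homeomorphic to a finite disjoint union of copies of $\mathcal R_Q$ for a simple polytope $Q$. Every $\mathcal R_Q$ with $\dim Q\geq1$ occurs as such a link.*

**Proof.** (a) Here $\kappa=n+m-q$. The dependences are parametrized by $\delta\in\Re^q\setminus\{0\}$, with $\lambda_i=\mu_i=-b_i^T\delta$ and $\eta_k=-b_{n+k}^T\delta$. At most $q-1$ of the vectors $b_j$ are orthogonal to $\delta$. Every weight is thus at least $\kappa+1$, and Theorem 1 applies.

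(b) For $\tau\in[0,\frac12]$, let $\Phi_\tau$ be the linear map that replaces each $(\lambda_i,\mu_i)$, $i\in\beta$, by

$$\big((1-\tau)\lambda_i+\tau\mu_i,\ \ \tau\lambda_i+(1-\tau)\mu_i\big)$$

and fixes the other entries. If $\lambda_i$ and $\mu_i$ have a common strict sign, the new entries have that sign too. Hence $\omega(\Phi_\tau y)\ge\omega(y)$, and $\Phi_\tau y$ satisfies (S1) and (S2) whenever $y$ satisfies both.

By (S1), no dependence has weight zero, so $\Phi_\tau$ is injective on $D\equiv\ker A^T$. The subspaces $\Phi_\tau D$ therefore have constant dimension and vary continuously. Choose a continuous path of orthogonal matrices $O_\tau$ with $O_0=I$ and $O_\tau D=\Phi_\tau D$. The matrices $O_\tau A$ have dependence spaces $\Phi_\tau D$ and satisfy (S). At $\tau=\frac12$ we have $\lambda_\beta=\mu_\beta$.

(c) By Proposition 1, $A$ has no obstruction. So $\mathcal T(z^*;\mathcal F)=\mathcal L$ by Lemma 2(b), and Lemma 4 applies.

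Consider the piece with $v_\beta=0$. Modulo $\ker A$, the map $d\mapsto u_\beta$ identifies it with a cone $C=\{\xi\ge0:B\xi=0\}$ for some matrix $B$. This cone is nonzero by Lemma 4, because $\mathcal L\ne\ker A$. At a vector $d$ of the piece with $u_\beta\ne0$, the vanishing rows form a mixed family up to signs. They are independent by Lemma 3. Hence the cross-section $Q$ of $C$ is a simple polytope, and the hyperplanes $\xi_i=0$ that meet $Q$ cut out its distinct facets.

By Lemma 4, the faces of the fan $\mathcal L\cap(\ker A)^\perp$ are indexed by a support of $C$ together with a choice of $G$ or $H$ for each index in that support. The same partially ordered set indexes the faces of the fan $\{\xi:|\xi|\in C\}$. Matching their barycentric subdivisions gives a positively homogeneous homeomorphism between the two fans. After taking signed square roots of the coordinates, the link of the second fan becomes $\{\xi:(\xi_i^2)_{i\in\beta}\in Q\}$. This is $\mathcal R_Q$ times one two-point set for each coordinate that never vanishes on $Q$.

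Conversely, let $Q$ be given by (7), with $B$ of full row rank $q$. If $q=0$, then $Q$ is a simplex and the constraints $0\le x\perp x'\ge0$ serve. Otherwise, perturb $B$ slightly so that any $q$ of its columns are independent. This preserves the combinatorial type of the simple polytope $Q$. Now use (8) with $m=0$. Q.E.D.

If $b_{n+1},\dots,b_{n+m}$ positively span $\Re^q$, then (8) also satisfies MPEC-MFCQ. So every corank occurs within that class as well.

In Example 2, the link consists of 32 pentagons, with 80 edges and 40 vertices. It is a closed surface of Euler characteristic $-8$. Each piece contains only five of the 40 extreme rays of $\mathcal K$. At least eight pieces are therefore needed to generate $\mathcal K$, whereas two suffice under (A1) and (A3) [15, Theorem 2].

### The cost of verification

It remains to answer question (III). The input is a rational matrix $A$ with labelled rows.

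**Theorem 4**

*(a) For $\beta\ne\emptyset$ and $\kappa\ge0$, stable exactness can be decided in polynomial time if $\operatorname{rank}A<N$, and also if the corank is bounded by a constant. In general the problem is coNP-complete.*

*(b) For affine constraints, deciding exactness at a given point is coNP-complete. This remains true if $|\beta|=1$ and $\mathcal K$ is simple.*

**Proof.** (a) If $\operatorname{rank}A<N$, Corollary 1 reduces the problem to Gaussian elimination.

Condition (S) depends only on the sign vectors of the dependences. For corank $q$, these correspond to faces of an arrangement of at most $p$ hyperplanes in $\Re^q$, so there are $O(p^q)$ of them. For fixed $q$ they can be listed in polynomial time, by extending sign vectors one coordinate at a time and solving linear programs.

For arbitrary $q$, a violating sign vector certifies the failure of (S), so the problem is in coNP. For hardness, let $P$ be a square matrix and take $G(z)\equiv z$ and $H(z)\equiv-Pz$ at the origin, with no other constraints. Then $\kappa=0$, and the dependences are given by $\lambda=P^T\mu$ with $\mu\ne0$. Condition (S) says that no $\mu\ne0$ has $\mu_i(P^T\mu)_i\le0$ for all $i$. This holds exactly when all principal minors of $P$ are positive [4, Theorem 3.3.4]. Deciding that property is coNP-complete [5].

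(b) Affine constraints satisfy (A1). An extreme ray of $\mathcal K\cap(\ker A)^\perp$ outside $\mathcal L$ certifies the failure of (4), so the problem is in coNP.

For hardness we adapt the use of subset sum for degeneracy testing in [3]. Given positive integers $w_1,\dots,w_n$ and $b$, consider at the origin the constraints $0\le x_j\le s$ for $j=1,\dots,n$, together with the single pair

$$G(x,s)\equiv s+2(w^Tx-bs),\qquad H(x,s)\equiv s-2(w^Tx-bs).$$

Then $\mathcal K$ is the cone over the polytope $\{x\in[0,1]^n:|w^Tx-b|\le\frac12\}$. The functions $G$ and $H$ do not vanish together on this polytope. Where one of them vanishes, some $x_j$ is fractional. Since $w_j\ne0$, the rows vanishing there are independent. They are clearly independent at all other points of the polytope, so $\mathcal K$ is simple.

A vertex at which both $G$ and $H$ are positive is precisely a vertex of the cube with $w^Tx=b$. Hence (4) fails if and only if the subset sum instance has a solution. Q.E.D.

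Pang and Fukushima showed that, under (A1), equality of the two tangent cones can be tested with $2|\beta|$ linear programs. By Theorem 4(b), equality of their duals has no polynomial test unless $\mathrm P=\mathrm{NP}$. This is so even with one biactive pair, where B-stationarity for a given objective takes only two linear programs to check.

Two limits of our results should be noted. First, stability here refers to all small $C^1$ perturbations. Under perturbations that preserve a sparsity pattern, (S) remains sufficient but need not be necessary, and we do not characterize that case. Second, when $\mathcal K$ is not simple, our only characterization of unperturbed exactness is the elementary one given by Lemma 1 under (A1).
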